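# A Short Proof of the Equivalence of the Three Approaches to Coding for Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**—A codec that serves an analysis model may reconstruct the model's input, compress its features, or decode those features directly from a description of the input. Harell *et al.* proved that these three approaches have the same rate-distortion function, under a condition on the outputs the model can produce. Existing proofs use separate arguments for the different inequalities involved. We obtain all of them from one Markov chain and one data processing inequality: each approach can run another's quantiser, unchanged, on a random stand-in with the same task output. The proof covers the weakest hypothesis of the original theorem, and requires neither finite alphabets nor the existence of an optimal quantiser.

**Index Terms**—Rate-Distortion Theory, Coding for Machines, Split Computing, Data Processing Inequality.

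## 1 Introduction

Many images and videos are transmitted only so that a remote model can classify them or locate objects in them. What matters in this setting, known as *coding for machines*, is how much compression changes the output of the model.

When the model consists of a feature extractor followed by a backend, a codec can be placed in three ways. A *full-input* codec receives the input and returns an approximate input. A *model-splitting* codec receives the features and returns approximate features. A *direct* codec receives the input and returns approximate features. The main result of Harell *et al.* [1, Theorems 1, 2 and 2.A] is that, under a condition on the model's outputs, all three need the same minimal rate for a given task distortion.

The contributions of this paper are:

- We prove this result in full from a single lemma, which moves a quantiser from any approach to any other. No earlier result on coding for machines is used.
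- We show, by the same lemma, that the weakest hypothesis in [1] is also necessary whenever the full-input optimum is attained.
- For completeness, we shorten the proof that supervised optimisation outperforms unsupervised optimisation [1, Theorems 3 and 4].

Section 2 reviews earlier work and states the results, and Section 3 concludes. The proofs are collected in Appendix A. Appendix B settles one point of measurability, which arises only for uncountable alphabets. Capital letters denote random variables, lower case letters their values, and script letters their alphabets.

## 2 Rate-Distortion Theory for Machines

### 2.1 Introduction

Choi and Bajić [2] showed that model splitting never needs a higher rate than full-input coding, and [3] compared different split points. The proof of equivalence in [1] imports the inequality of [2] and adds four constructions, each with its own rate and distortion check. Two relate direct coding to model splitting, one of them through a Bayes' rule expansion of the distortion. The third converts decoded features into decoded inputs. The fourth removes decoded features whose task output no input can produce.

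The closest work, and the shortest treatment of the three approaches known to us, is that of Furutanpey and Bunte [4, Sections 3.1–3.2 and Appendix A.1], which is part of a wider study of task families. For finite alphabets and equal sets of attainable outputs, they pass to an auxiliary optimisation over predictions and use four operations:

1. replacing a reconstruction by its prediction;
2. replacing a prediction by a representative reconstruction;
3. computing the features from the input;
4. averaging a quantiser over inputs with the same features.

Averaging of this kind is also analysed, through the chain rule, by Armstrong [5] and by Wang and Dai [6]. A related route, in the tradition of indirect rate-distortion theory [7], compares a coding problem with that of the task variable itself [8], [9]. That route needs a converse and a separate achievability argument.

Our proof has no auxiliary optimisation, and the same argument serves in both directions. Its ingredients are classical. Regenerating a sample from a statistic comes from the theory of sufficiency [10], [11], a connection that is also noted in [5]. Surrounding a channel with pre- and post-processing goes back to Shannon [12]. The maps we apply at the decoder are those of [1], [2]. Written out as a conditional distribution, our quantiser is an average of the kind used in [4]–[6], followed by such a map. The simplification is that it never has to be written out. The original quantiser stays intact in the middle of a Markov chain, from which both rate and distortion can be read off.

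### 2.2 Traditional Rate-Distortion Theory

A *quantiser* of a random variable $U$ is a conditional distribution $p(v|u)$. Its *rate* is the mutual information $I(U;V)$. A rate-distortion function is the infimum of the rate over the *feasible* quantisers, meaning those that meet a distortion constraint, with $\inf\emptyset=\infty$. A quantiser attaining the infimum is *optimal*.

The equivalence theorem needs only one fact from information theory, the data processing inequality (DPI) [13], [14]:

$$
A\to B\to C\to E \ \text{ is a Markov chain}\quad\Longrightarrow\quad I(A;E)\le I(B;C). \tag{1}
$$

Alphabets may be finite, countable, or arbitrary standard Borel spaces such as $\mathbb R^n$, so conditional distributions exist. All given maps are measurable, and distortions are non-negative.

### 2.3 Problem Formulation

We use the setting of [1]. The task model is $f=h\circ g$, with feature extractor $g:\mathcal X\to\mathcal Y$ and backend $h:\mathcal Y\to\mathcal T$. For an input $X$, set

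$$
Y=g(X),\qquad T=f(X)=h(Y).
$$

Decoded inputs $\widehat X$ lie in $\mathcal X$. Decoded features $\widehat Y,\widetilde Y$ lie in the set $\widehat{\mathcal Y}$ of possible approximations, where $g(\mathcal X)\subseteq\widehat{\mathcal Y}\subseteq\mathcal Y$.[^1] For a task distortion $d_T$, the full-input, model-splitting and direct rate-distortion functions are, in that order,

$$
R_X(D;T)=\inf_{p(\hat x|x)}\big\{I(X;\widehat X):\ \mathbb E\,d_T(T,f(\widehat X))\le D\big\}, \tag{2}
$$

$$
R_Y(D;T)=\inf_{p(\hat y|y)}\big\{I(Y;\widehat Y):\ \mathbb E\,d_T(T,h(\widehat Y))\le D\big\}, \tag{3}
$$

$$
R_{XY}(D;T)=\inf_{p(\tilde y|x)}\big\{I(X;\widetilde Y):\ \mathbb E\,d_T(T,h(\widetilde Y))\le D\big\}. \tag{4}
$$

[^1]: The first inclusion says that a genuine feature tensor is a permitted approximation. It is implicit in [1], which relies on $R_Y\le R_X$, and it cannot simply be dropped. For a fair bit with $g=h=\mathrm{id}$, Hamming distortion and $\widehat{\mathcal Y}=\{0\}$, we would have $R_Y=\infty$ and $R_X\le1$ for $D<1/2$.

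In each approach the encoder can compute $T$. This is enough for it to borrow the quantiser of any other approach.

**Lemma 1.** *Let $T$ be a function of $U$ and also a function of $U'$. For every quantiser $p(v|u)$ of $U$ and every measurable map $s$ on its outputs, there is a quantiser $p(v'|u')$ of $U'$ such that*

$$
(T,V')\ \text{is distributed as}\ (T,s(V)),\qquad\text{and}\qquad I(U';V')\le I(U;V).
$$

Each inequality needed for the following theorems is a choice of $U$, $U'$ and $s$. The theorems are numbered as in [1], and the first includes the inequality of [2].

**Theorem 1.** *For every $D>0$, $\;R_{XY}(D;T)=R_Y(D;T)\le R_X(D;T)$.*

**Theorem 2.** *If $h(\widehat{\mathcal Y})\subseteq f(\mathcal X)$, then $R_X(D;T)=R_Y(D;T)$ for every $D>0$.*

The hypothesis of Theorem 2 is weakened in two ways in [1]. It need only hold for the outputs of an optimal quantiser, and a task output outside $f(\mathcal X)$ is allowed if one inside does at least as well. We treat both at once.

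For a model-splitting quantiser, let $\mathcal Y_{\hat y}=\{y:p(y|\hat y)>0\}$ be the set of features approximated by $\hat y$. For uncountable alphabets, $\mathcal Y_{\hat y}$ may be any set of full conditional probability given $\widehat Y=\hat y$. We call the quantiser *replaceable* if, for almost every output $\hat y$, some $x\in\mathcal X$ satisfies

$$
d_T\big(h(y),f(x)\big)\le d_T\big(h(y),h(\hat y)\big)\qquad\text{for all }y\in\mathcal Y_{\hat y}. \tag{5}
$$

When $h(\hat y)\in f(\mathcal X)$, any $x$ with $f(x)=h(\hat y)$ will do. For the remaining $\hat y$, this is the condition of [1, Theorem 2.A], with the task output of the alternative approximation written as $f(x)$.

**Theorem 2.A.** *Fix $D>0$. Suppose that restricting (3) to replaceable quantisers leaves its value unchanged, as happens if all feasible quantisers are replaceable or if one optimal quantiser is. Then $R_X(D;T)=R_Y(D;T)$. Conversely, if this equality holds and the infimum in (2) is attained, then some optimal model-splitting quantiser is replaceable.*

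#### 2.3.1 Example of the Construction

Suppose that we own a direct codec for a classifier, but our encoder is given only features, while the codec expects an image. The encoder runs the backend and finds the label, say "bicycle". It then draws a fresh image from the source distribution conditioned on that label, and gives this stand-in to the codec.

The codec sees images with exactly the distribution it was built for, so its rate and distortion are unchanged. The stand-in has the same label as the true image, so this is also the distortion for the true image. The draw has to be random, since a fixed picture of a bicycle might be one on which the codec fails.

### 2.4 Multiple Splitting Options

Lemma 1 does not refer to a particular layer. Consider any approach whose encoder observes a variable $U$ that determines $T$, and whose decoded symbol is passed to a map $b:\mathcal V\to\mathcal T$. Let $R_{U,b}(D;T)$ be the infimum of $I(U;V)$ subject to $\mathbb E\,d_T(T,b(V))\le D$.

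**Corollary 2.1.** *For two such approaches, $b(\mathcal V)\subseteq b'(\mathcal V')$ implies $R_{U',b'}(D;T)\le R_{U,b}(D;T)$.*

The choice of cut point can therefore matter only through the set of task outputs that the decoder can reach. Distortion at a distillation point is covered by giving that layer the role of $T$.

### 2.5 Unsupervised Setting

The remaining theorems of [1] compare a quantiser optimised for the task with one optimised for a distortion $d_X$ on the input. Both follow from a statement about arbitrary quantisers.

**Theorem 3.** *If a full-input quantiser has task distortion $D_T$, then $R_X(D_T;T)\le I(X;\widehat X)$. The inequality is strict if $I(X;\widehat X)<\infty$ and there are two outputs $\hat x_1,\hat x_2$ of positive probability that satisfy $f(\hat x_1)=f(\hat x_2)$ but induce different conditional distributions of $X$.*

To recover [1, Theorems 3 and 4], take a quantiser that is optimal for input distortion $D_X$ and has the least task distortion, $D_T^{\min}$, among such quantisers. Its rate is the ordinary rate-distortion function $R_X(D_X;X)$. Hence $R_X(D_T^{\min};T)\le R_X(D_X;X)$, strictly under the stated condition. The finiteness assumption is automatic for finite alphabets, and is implicit in [1], whose proof subtracts two rates.

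## 3 Summary and Conclusion

The three approaches to coding for machines are equivalent because each can run the others' quantisers. The encoder supplies a stand-in with the correct task output, and the decoder converts the result to the format it needs. Neither step can increase the rate. The stand-in is always available, so direct coding and model splitting always agree. The conversion from features to inputs can increase the distortion, and this is the only place where a hypothesis on the task model enters.

## Appendix A: Theorem Proofs

**Lemma 1.** *If $U$ and $U'$ each determine $T$, then for any $p(v|u)$ and $s$ there is a quantiser $p(v'|u')$ with $(T,V')$ distributed as $(T,s(V))$ and $I(U';V')\le I(U;V)$.*

*Proof.* Given $U'$, compute $T$ and draw a stand-in $U^*$ from the conditional distribution of $U$ given $T$. Apply the given quantiser to $U^*$, and then apply $s$. With fresh randomness at each step, this is a quantiser of $U'$ and a Markov chain:

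$$
U'\ \xrightarrow{\ p(u|t)\ }\ U^*\ \xrightarrow{\ p(v|u)\ }\ V^*\ \xrightarrow{\ \ s\ \ }\ V'.
$$

By construction $(T,U^*)$ is distributed as $(T,U)$, so $(T,U^*,V^*)$ is distributed as $(T,U,V)$. This gives the first claim. The DPI gives the second:

$$
I(U';V')\le I(U^*;V^*)=I(U;V). \qquad\blacksquare
$$

**Theorem 1.** *$R_{XY}(D;T)=R_Y(D;T)\le R_X(D;T)$.*

*Proof.* Apply Lemma 1 to an arbitrary feasible quantiser, with the following choices.

| Given quantiser | New quantiser | $U$ | $U'$ | $s$ | Conclusion |
|---|---|---|---|---|---|
| direct | splitting | $X$ | $Y$ | identity | $R_Y\le R_{XY}$ |
| splitting | direct | $Y$ | $X$ | identity | $R_{XY}\le R_Y$ |
| full-input | splitting | $X$ | $Y$ | $g$ | $R_Y\le R_X$ |

In each row $s$ preserves the decoded task output; in the last row this is because $h\circ g=f$. The new quantiser therefore has the same distortion and no greater rate. Taking infima gives the last column. ∎

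**Theorems 2 and 2.A.** *If restricting (3) to replaceable quantisers leaves its value unchanged, and in particular if $h(\widehat{\mathcal Y})\subseteq f(\mathcal X)$, then $R_X(D;T)=R_Y(D;T)$. Conversely, if this equality holds and (2) is attained, some optimal model-splitting quantiser is replaceable.*

*Proof.* Take a feasible replaceable quantiser $p(\hat y|y)$, and let $s(\hat y)$ be an input $x$ satisfying (5). Lemma 1 with $U=Y$ and $U'=X$ gives a full-input quantiser with $I(X;\widehat X)\le I(Y;\widehat Y)$ and

$$
\mathbb E\,d_T\big(T,f(\widehat X)\big)\overset{(a)}{=}\mathbb E\,d_T\big(T,f(s(\widehat Y))\big)\overset{(b)}{\le}\mathbb E\,d_T\big(T,h(\widehat Y)\big)\le D,
$$

where (a) is the first claim of the lemma and (b) is (5). Taking the infimum gives $R_X\le R_Y$, and Theorem 1 gives the reverse inequality. If $h(\widehat{\mathcal Y})\subseteq f(\mathcal X)$, every quantiser is replaceable, so Theorem 2 is included.

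For the converse, apply the last row of the table to an optimal full-input quantiser. The result is feasible and has rate at most $R_X=R_Y$, so it is optimal. Its outputs have the form $g(x)$, so it is replaceable. ∎

This completes the proof of the equivalence theorem.

**Corollary 2.1.** *If $b(\mathcal V)\subseteq b'(\mathcal V')$, then $R_{U',b'}(D;T)\le R_{U,b}(D;T)$.*

*Proof.* Given a feasible quantiser of $U$, choose $s(v)$ with $b'(s(v))=b(v)$. Lemma 1 gives a quantiser of $U'$ with the same distortion and no greater rate. ∎

**Theorem 3.** *A full-input quantiser with task distortion $D_T$ satisfies $R_X(D_T;T)\le I(X;\widehat X)$, strictly if its rate is finite and it has outputs $\hat x_1,\hat x_2$ as in Section 2.5.*

*Proof.* The quantiser is feasible in (2) at $D_T$, which gives the inequality. For strictness we merge the two outputs, as in [1], and use the chain rule in place of the log-sum calculation given there. Let $W=\hat x_1$ when $\widehat X=\hat x_2$, and $W=\widehat X$ otherwise. Since $f(W)=f(\widehat X)$, the quantiser producing $W$ is also feasible, so

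$$
R_X(D_T;T)\le I(X;W)\overset{(a)}{=}I(X;\widehat X)-I(X;\widehat X\mid W)\overset{(b)}{<}I(X;\widehat X).
$$

Here (a) is the chain rule, since $W$ is a function of $\widehat X$ and the rate is finite. For (b), the event $W=\hat x_1$ has positive probability. Given this event, $\widehat X$ takes two values that induce different distributions of $X$. Thus $X$ and $\widehat X$ are not conditionally independent given $W$, and $I(X;\widehat X\mid W)>0$. ∎

## Appendix B: Uncountable Alphabets

The proofs of Theorems 2 and 2.A and of Corollary 2.1 choose the values of $s$ point by point, as does the proof in [1]. On a countable alphabet any such choice is measurable. In general we use the following standard form of the Jankov–von Neumann selection theorem [15, Theorems 18.1 and 21.10].

*Let $\mathcal A\subseteq\mathcal V\times\mathcal V'$ be a Borel subset of a product of standard Borel spaces, and let $\mu$ be a probability measure on $\mathcal V$. If for $\mu$-almost every $v$ there is a $v'$ with $(v,v')\in\mathcal A$, then there is a Borel map $s$ with $(v,s(v))\in\mathcal A$ for $\mu$-almost every $v$.*

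For Theorems 2 and 2.A, let $\mu$ be the distribution of $\widehat Y$, and take

$$
\mathcal A=\Big\{(\hat y,x):\ \Pr\big[\,d_T(T,f(x))\le d_T(T,h(\hat y))\ \big|\ \widehat Y=\hat y\,\big]=1\Big\}.
$$

This set is Borel, because integrating a jointly measurable function against a fixed regular conditional distribution gives a measurable function of $(\hat y,x)$. By (5), almost every section of $\mathcal A$ is non-empty. The resulting map satisfies $d_T(T,f(s(\widehat Y)))\le d_T(T,h(\widehat Y))$ almost surely, which is all that the proof uses.

For Corollary 2.1, let $\mu$ be the distribution of $V$, and take the Borel set $\mathcal A=\{(v,v'):b'(v')=b(v)\}$. Its sections are non-empty by hypothesis.
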